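# On the Number of Scenarios in Stochastic Programming: Mixed-Integer Linear Recourse and Its Break Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well $n$ scenarios can replace an arbitrary distribution in a given two-stage program with mixed-integer linear recourse, uniformly over a bounded open convex semialgebraic set of first-stage decisions. All second-stage data may be random and range over a semialgebraic set. The integer variables, the recourse costs and their slopes are assumed bounded, and a nondegeneracy condition is imposed. Suppose that the hyperplanes along which the recourse function has a jump or a kink form a family of dimension $r\ge1$. Up to logarithmic factors, the optimal worst-case error for the expected recourse function then lies between $n^{-1/2-3/(2r)}$ and $n^{-1/2-1/(2r)}$. It equals the latter if the jumps alone form a family of dimension $r$, as they do for pure integer recourse. For the distribution function of the recourse costs, the optimal exponent is determined for every model satisfying the assumptions.

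*Key words:* Stochastic Programming, Scenario Approximation, Mixed-Integer Recourse, Discrepancy, Optimal Rates.

## 1 Introduction

A stochastic program is usually solved after its probability distribution has been replaced by finitely many scenarios. With integer recourse, each scenario adds a block of integer variables, so one wants as few of them as possible. We study this question for the problem

$$\min_x\,[c^Tx+F(x)],\qquad F(x)=\int f(x,\xi)\,P(d\xi),\tag{1.1}$$

with the recourse function

$$f(x,\xi)=\min\{q^Ty+q'^Ty'\mid Wy+W'y'=h-Tx,\ y\in Y,\ y'\ge0\}.\tag{1.2}$$

Here $Y$ is a finite set of integer vectors, $h\in\mathbb R^m$, and $\xi=(q,q',W,W',T,h)$ ranges over a semialgebraic set $\Xi$. This set specifies which entries are random and how they are linked. The feasible first-stage decisions lie in a nonempty bounded open convex semialgebraic set $X\subset\mathbb R^d$.

Pflug, Ruszczyński and Schultz [22] proved that, for fixed recourse, the empirical means converge to $F$ uniformly. They used Talagrand's criterion [24] and two observations. The discontinuities of the value function have only finitely many directions, and uniform convergence can be checked one direction at a time. We show that the speed of the best possible approximation is also controlled by one hyperplane at a time.

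For a bounded integrand $\varphi$ put

$$e_n(\varphi)=\sup_P\ \inf_{\xi_i\in\Xi,\ w_i\in\mathbb R}\ \sup_{x}\ \Big|\int\varphi(x,\xi)P(d\xi)-\sum_{i=1}^nw_i\varphi(x,\xi_i)\Big|,\tag{1.3}$$

where $P$ runs through the Borel probability measures on $\Xi$. Let $\bar e_n(\varphi)\ge e_n(\varphi)$ be the same quantity with $w_i=1/n$. Besides $\varphi=f$ on $X\times\Xi$, we consider

$$I_f((x,t),\xi)=\mathbf 1\{f(x,\xi)\le t\},$$

which measures the error in the whole distribution function of the costs.

Each $f(\cdot,\xi)$ is piecewise affine. As $\xi$ varies, the hyperplanes separating its pieces sweep out a family whose dimension we call $r$. Let $r_0\le r$ be the dimension of the subfamily on which $f$ jumps. Let $r_1$ be the larger of $r_0$ and the dimension of the family of affine pieces. Assume that $f$ and its slopes are bounded and that the nondegeneracy condition (A3) of Section 2 holds. Up to logarithmic factors, our main result (Theorem 5.1) reads

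$$\begin{aligned}
n^{-\frac12-\frac3{2r}}\lesssim e_n(f)\le\bar e_n(f)&\lesssim n^{-\frac12-\frac1{2r}}&&\text{if } r\ge1,\\
e_n(f)\approx\bar e_n(f)&\approx n^{-\frac12-\frac1{2r}}&&\text{if } r_0=r\ge1,\\
e_n(I_f)\approx\bar e_n(I_f)&\approx n^{-\frac12-\frac1{2r_1}}&&\text{if } r_1\ge1.
\end{aligned}$$

These statements concern each individual model. The numbers of variables, constraints and random parameters affect the exponents only through $r$, $r_0$ and $r_1$. Take, for example, fixed pure integer recourse with inequality constraints, random demands and one random yield per constraint. Then about $\varepsilon^{-4/3}$ scenarios give accuracy $\varepsilon$ in every dimension, whereas sampling needs $\varepsilon^{-2}$. The upper bound also has a version for the abstract right-hand sides of [22], provided they are bounded and satisfy a Vapnik-Červonenkis condition (Theorem 3.3).

The closest earlier work is as follows. For sampling, the rate $n^{-1/2}$ is established in [7] and, for general definable integrands, in [20]. Scenario reduction for mixed-integer recourse is studied in [9]. Quasi-Monte Carlo methods are analyzed in [12] under conditions on the density and the effective dimension.

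Discrepancy theory gives the exponent $\frac12+\frac1{2D}$, where $D$ is a shatter exponent of the *whole* class of integrands [15, 17]. The standard bounds for $D$ grow with the dimensions of $X$ and $\Xi$. Rates close to $1/n$ are known for polytopes with prescribed facet directions [21], which essentially covers the upper bound when only $h$ is random. For a single freely moving jump or kink, lower bounds with the above exponents go back to [1] and [5]; see [23] for the corresponding entropy estimates.

In geometric range searching, multilevel data structures handle intersections of ranges at almost the cost of one range [14], and such structures yield discrepancy bounds [10]. Our key step, Lemma 3.1, is an analogue of that principle which needs no geometry. The lower bounds isolate one moving hyperplane inside an arbitrary model and then compare a packing with a count of approximants, in the spirit of [13].

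Section 2 collects the tools. Upper and lower bounds are proved in Sections 3 and 4 and combined in Section 5. Section 6 states what remains open.

## 2 Prerequisites on discrepancy and value functions

Throughout, $n\ge2$. The positive constants $c,C$ may depend on the model, but not on $n$ or $P$. We write $A\circ B$ for the entrywise product, $D_u$ for the diagonal matrix with diagonal $u$, and $\|A\|_p$ for the $\ell_p$-norm of the singular values of a matrix $A$.

**Definition 2.1.** For a real matrix $A$ and $1\le p\le2$, let $N_p(A)$ be the maximum of $\|D_uAD_v\|_p$ over Euclidean unit vectors $u,v$.

This is a norm, invariant under transposition. For a matrix of rank one it equals the largest absolute entry. If $A$ has $n$ columns, Hölder's inequality gives

$$N_1(A)\le n^{\frac12-\frac1{2r}}N_p(A)\qquad\text{for } p=\frac{2r}{r+1},\quad r\ge1.\tag{2.1}$$

We use the following known results.

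**Proposition 2.2.** *Let $r\ge1$.*

(i) ([2, 11, 16]) *$N_1$ is the factorization norm $\gamma_2$. Every real $l\times n$ matrix $A$ admits $\sigma\in\{-1,1\}^n$ with $\max_j|(A\sigma)_j|\le CN_1(A)\sqrt{\log 2l}$, where $C$ is absolute.*

(ii) ([8]; see [15, 19] for this form) *Suppose that the columns of a 0-1 matrix show at most $C_0l^r$ patterns on any $l$ rows. For each probability measure $\mu$ on the rows and $0<\varepsilon\le1$, there are at most $C_1\varepsilon^{-r}$ columns such that every column is within $L^1(\mu)$-distance $\varepsilon$ of one of them. Here $C_1\ge1$ depends only on $C_0$ and $r$.*

(iii) ([3]) *On a semialgebraic set of dimension at most $r$, any $l$ affine functions take at most $Cl^r$ sign vectors, where $C$ depends only on the set.*

(iv) ([18]) *If $1\le p\le2$ and the columns of $A$ are split into blocks $A_k$, then $\|A\|_p^p=\operatorname{tr}(\sum_kA_kA_k^T)^{p/2}\le\sum_k\|A_k\|_p^p$.*

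As in [22], a *$P$-uniformity class* is a class of functions over which the empirical means converge uniformly almost surely. The next lemma is the usual halving argument [15, 17].

**Lemma 2.3.** *Let $\mathcal F$ be a $P$-uniformity class bounded by $M$, and let $\alpha>0$, $\kappa\ge0$. Suppose that any $N\ge2$ points $\omega_i$ admit signs $\sigma_i$ with*

$$\Big|\sum_i\sigma_i\psi(\omega_i)\Big|\le C_0N^{1-\alpha}(\log N)^\kappa\qquad\text{for all }\psi\in\mathcal F\cup\{1\}.$$

*Then some $n$ equally weighted points reproduce the $P$-integrals of all $\psi\in\mathcal F$ within $Cn^{-\alpha}(\log n)^\kappa$, where $C$ does not depend on $P$.*

*Proof.* For even $N$, changing $|\sum_i\sigma_i|/2$ signs makes the two sign classes equally large. Keeping one class then changes every mean by at most $(1+M)C_0N^{-\alpha}(\log N)^\kappa$. Start from a sample of size $2^kn$ with uniform error at most $n^{-\alpha}$, halve it $k$ times, and sum the errors. □

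We turn to value functions. A function on $X$ is *$K$-polyhedral* if it is affine on each face of an arrangement of at most $K$ hyperplanes. A face consists of the points of $X$ with a given sign vector in $\{-,0,+\}^K$. A point is *regular* if the function is affine near it, and that affine function is called a *piece*.

A hyperplane $H$ is a *break hyperplane* if there is a ball in $X$, centered at a point $x\in H$, on whose two open halves the function agrees with two different affine functions. It is a *jump hyperplane* if the ball can be chosen so that these functions differ at $x$.

Every break hyperplane belongs to the arrangement. After a small perturbation, the segment between two regular points crosses the hyperplanes one at a time. This gives:

(∗) *In an open convex set that meets no break hyperplane, all regular points have the same piece. In an open convex set that meets no jump hyperplane, the function is Lipschitz on the regular points.*

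**Definition 2.4.** A *polyhedral integrand* is a bounded semialgebraic function $\varphi:X\times\Xi\to\mathbb R$ whose sections $\varphi(\cdot,\xi)$ are $K$-polyhedral for a common $K$. It is *nondegenerate* if

(a) the gradients of all pieces of all sections are uniformly bounded;

(b) every finite matrix $(\varphi(x_j,\xi_i))$ is a limit of matrices $(\varphi(x_j',\xi_i'))$ in which each $x'_j$ is regular for each $\varphi(\cdot,\xi'_i)$.

We denote by $\mathcal B(\varphi)$ the set of affine functions with unit gradient that vanish on a break hyperplane of some section. The set $\mathcal J(\varphi)$ is defined likewise with jump hyperplanes.

Both sets are semialgebraic by the Tarski-Seidenberg theorem. We give the empty set dimension $0$. The subgraphs of the functions $\varphi(x,\cdot)$ form a Vapnik-Červonenkis class ([6], Chapter 5), so these functions form a $P$-uniformity class for every $P$ (cf. [24]).

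For the model (1.2), let $\mathcal K=\{W'y':y'\ge0\}$. Our assumptions are as follows.

**(A1)** $f$ is finite, and $|f|\le M$ on $X\times\Xi$.

**(A2)** The pieces of the functions $f(\cdot,\xi)$ have uniformly bounded gradients.

**(A3)** There is $v\in\mathbb R^d$ such that every $\xi\in\Xi$ admits $g\in\mathbb R^m$ with two properties. Replacing $h$ by $h+\eta g$ keeps $\xi$ in $\Xi$ for all small $\eta>0$, and $g-Tu\in\mathcal K$ for all $u$ near $v$.

If $W'$ is fixed, $\Xi$ is bounded and $f$ is finite, then (A1) and (A2) follow from the formula for basic solutions. Condition (A3) excludes values that are seen only on lower-dimensional sets, as in $f=\mathbf 1\{x\ne h\}$. It holds in each of the following cases:

- $h$ varies in an open set when the other data are held fixed. Then $\mathcal K$ has interior points by (A1), and we take $v=0$, $g\in\operatorname{int}\mathcal K$.
- $\mathcal K=\mathbb R^m$. Take $g=0$.
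- The constraints containing $x$ are inequalities, all strictly relaxed by moving $x$ in a common direction $v$. Take $g=0$.

We regard $I_f$ as an integrand on $X\times(-M-1,M+1)$. With $\mathcal L$ the set of all pieces of the sections of $f$, we put

$$r=\dim\mathcal B(f),\qquad r_0=\dim\mathcal J(f),\qquad r_1=\max\{r_0,\dim\mathcal L\}.\tag{2.2}$$

**Lemma 2.5.** *Under* (A1), *$f$ and $I_f$ are polyhedral integrands, and $\mathcal B(I_f)=\mathcal J(I_f)$ has dimension $r_1$. Under* (A1)–(A3), *both are nondegenerate.*

*Proof.* Fix $\xi$, and let $\Phi(b)$ be the value of (1.2) with right-hand side $b$. Then

$$\Phi(b)=\min_{y\in Y}\{q^Ty+\Psi(b-Wy)\},\qquad\Psi(b)=\inf\{q'^Ty':W'y'=b,\ y'\ge0\}.$$

By (A1) and duality, $\Psi$ is a maximum of finitely many linear functions on $\mathcal K$, and is $+\infty$ elsewhere. Hence $\Phi$ is lower semicontinuous. The number of these functions, and the number of inequalities describing $\mathcal K$, are bounded in terms of the format of $W'$.

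Take the hyperplanes describing the cones $Wy+\mathcal K$ and those on which two of the resulting affine functions agree. Substituting $b=h-Tx$ shows that $f(\cdot,\xi)$ is $K$-polyhedral. Adding the graphs of its affine expressions gives the same for $I_f$, with a larger $K$. Both integrands are semialgebraic by the Tarski-Seidenberg theorem.

Since $I_f$ takes only the values $0$ and $1$, all its breaks are jumps. Consider a generic point of such a jump. If the hyperplane is not vertical, it is the graph of a piece of $f$. If it is vertical, it is $H\times\mathbb R$ for a jump hyperplane $H$ of $f$. All hyperplanes of these two kinds occur, so the dimension is $r_1$.

Condition (a) is (A2) for $f$ and is trivial for $I_f$. To check (b), fix finitely many $x_j$ and $\xi_i$, with vectors $g_i$ from (A3). Choose a full-dimensional simplex $\Sigma$ around $v$ on which $g_i-T_iu\in\mathcal K_i$ for all $i$. Interpolating between its vertices, we can write $g_i-T_iu=W_i'y'$ with $y'\ge0$ bounded uniformly in $u\in\Sigma$.

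For small $\eta>0$, obtain $\xi_i'$ by replacing $h_i$ with $h_i+\eta g_i$. Choose $u_j\in\Sigma$ such that $x_j'=x_j+\eta u_j$ is regular for all $\xi_i'$. Adding $\eta y'$ to an optimal solution gives $f(x_j',\xi_i')\le f(x_j,\xi_i)+O(\eta)$. Lower semicontinuity yields convergence as $\eta\downarrow0$.

For $I_f$ and points $(x_j,t_j)$, take a small $\delta>0$ such that no $f(x_j,\xi_i)$ lies in $(t_j,t_j+2\delta]$. Approximate the values of $f$ as above with errors less than $\delta$. The points $(x'_j,t_j+\delta)$ are then regular and give the same matrix. □

## 3 Upper bounds

In this section $r\ge1$ is a free parameter and $p=2r/(r+1)$, so that $1/p-1/2=1/(2r)$. Intersecting sets can multiply their shatter exponents by the number of sets. For the norm $N_p$, each intersection costs only a logarithm.

**Lemma 3.1.** *Let $A$ be a 0-1 matrix with $n$ columns, which show at most $C_0l^r$ patterns on any $l$ rows. For every real matrix $B$ of the same size,*

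$$N_p(A\circ B)\le C\log n\cdot N_p(B),$$

*where $C$ depends only on $C_0$ and $r$.*

*Proof.* Fix unit vectors $u,v$, and let $\mu$ have the weights $u_j^2$. Put $J=\lceil\log_2n\rceil$. For $k=0,\dots,J$, Proposition 2.2(ii) gives a $2^{-k}$-net of at most $C_12^{kr}$ columns. Let $A^{J+1}=A$, and obtain $A^k$ from $A^{k+1}$ by replacing each column with a nearest member of the $k$-th net, treating equal columns equally. Then

$$A=A^0+\sum_{k=0}^JE^k,\qquad E^k=A^{k+1}-A^k.$$

The matrix $E^k$ has at most $L=C_12^{(k+1)r}$ different columns. Each such column $e$ has entries in $\{0,\pm1\}$ and satisfies $\|u\circ e\|^2\le2^{-k}$.

Let $I$ be the set of indices at which $E^k$ has the column $e$. The corresponding block of $D_u(E^k\circ B)D_v$ is $D_{u\circ e}B_ID_{v_I}$. Its norm is at most $2^{-k/2}\|v_I\|N_p(B)$. Since $\sum_I\|v_I\|^2=1$, Hölder's inequality gives $\sum_I\|v_I\|^p\le L^{1-p/2}$. By Proposition 2.2(iv),

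$$\|D_u(E^k\circ B)D_v\|_p\le2^{-k/2}L^{1/(2r)}N_p(B)=\sqrt2\,C_1^{1/(2r)}N_p(B).$$

The same bound holds for $A^0$, which has at most $C_1$ different columns. Summing the $J+2$ terms proves the lemma. □

**Corollary 3.2.** *Suppose that a class $\mathcal C$ of sets cuts at most $C_0l^r$ subsets out of any $l$ points, and fix $k$. Any $n$ points admit signs whose sum over each intersection of $k$ members of $\mathcal C$ has absolute value at most $Cn^{\frac12-\frac1{2r}}(\log n)^{k+\frac12}$.*

*Proof.* Index the rows by the $k$-tuples of subsets cut out by $\mathcal C$. Their number is polynomial in $n$. The incidence matrix of the intersections is $A_1\circ\dots\circ A_k$, and Lemma 3.1 applies to each transpose $A_i^T$. Starting from the matrix of ones, we obtain $N_p(A_1\circ\dots\circ A_k)\le C(\log n)^k$. Now use (2.1) and Proposition 2.2(i). □

This gives a quantitative counterpart of Proposition 3.1 in [22]. In the following theorem, $X$ need not be bounded or open, and the integer variables are unbounded.

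**Theorem 3.3.** *Let $\Phi$ be the value function of* (1.2) *with fixed $q,q'$, fixed rational $W,W'$, and $y$ ranging over all nonnegative integer vectors. Assume that every right-hand side is feasible and that the linear relaxation is dual feasible. Let $b:X\times\Omega\to\mathbb R^m$ be bounded and jointly measurable. Suppose that, for each fixed $a\in\mathbb R^m$, the sets*

$$\{\omega:a^Tb(x,\omega)\le a_0\},\qquad x\in X,\ a_0\in\mathbb R,$$

*cut at most $C_al^r$ subsets out of any $l$ points. Then for every $P$ there are $\omega_1,\dots,\omega_n$ with*

$$\sup_{x\in X}\Big|\int\Phi(b(x,\omega))P(d\omega)-\frac1n\sum_{i=1}^n\Phi(b(x,\omega_i))\Big|\le Cn^{-\frac12-\frac1{2r}}(\log n)^\kappa,$$

*where $C$ and $\kappa$ do not depend on $n$ or $P$.*

*Proof.* The integrands form a $P$-uniformity class by Proposition 3.1 of [22] and the discussion following it. Let $b$ take its values in $(-R,R)^m$. By the proximity theorem of [4], finitely many integer vectors $y$ suffice on this cube, so $\Phi$ is $K$-polyhedral there.

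The indicator of a face is a polynomial in the indicators of $2K$ closed half-spaces. Moreover, $b_j=R-\int_{-R}^R\mathbf 1\{b_j\le s\}\,ds$. Hence $\Phi$ is an integral, against a finite signed measure, of indicators of intersections of at most $2K+1$ closed half-spaces. Only finitely many normals $a$ occur.

Let $\mathcal C$ consist of $\Omega$ and the sets in the hypothesis for these normals. Corollary 3.2 and Lemma 2.3 give the assertion. □

When the recourse matrices are random, the normals are no longer fixed. We then apply Lemma 3.1 to the break hyperplanes themselves.

**Proposition 3.4.** *Let $\varphi$ be a nondegenerate polyhedral integrand on $X\subset\mathbb R^d$ with $\dim\mathcal B(\varphi)\le r$. Then*

$$\bar e_n(\varphi)\le Cn^{-\frac12-\frac1{2r}}(\log n)^{d+\frac12}.$$

*If $\dim\mathcal B(\varphi)=0$, then $e_n(\varphi)=0$ for all large $n$.*

*Proof. Step 1: representation of a section.* Fix $\xi$. Let $\lambda_1,\lambda_2,\dots\in\mathcal B(\varphi)$ describe its at most $K$ break hyperplanes, and put $\chi_k=\mathbf 1\{\lambda_k>0\}$. By (∗), at regular points off these hyperplanes, $\varphi(\cdot,\xi)$ is a multilinear polynomial in the $\chi_k$ whose coefficients are affine functions of $x$. These functions have uniformly bounded coefficients, by (a) and the boundedness of $\varphi$ and $X$.

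The degree can be reduced to $d$, as in [25]. Any $d+1$ of the $\lambda_k$ satisfy a nontrivial relation $\sum c_k\lambda_k\equiv c_0$ with a constant $c_0\ge0$. The terms with $c_k\ne0$ cannot all be negative. Thus, off the hyperplanes,

$$\prod_{c_k<0}\chi_k\prod_{c_k>0}(1-\chi_k)=0.$$

This expresses every monomial of degree above $d$ as a signed sum of at most $2^{d+1}$ monomials of lower degree. After at most $K$ rounds we obtain

$$\varphi(x,\xi)=\sum_{S\subset\{1,\dots,K\},\ |S|\le d}\ell_{\xi,S}(x)\prod_{k\in S}\mathbf 1\{\lambda_{\xi,k}(x)>0\},\tag{3.1}$$

with affine $\ell_{\xi,S}$ whose coefficients are uniformly bounded. For unused indices $k$ we set $\lambda_{\xi,k}\equiv1$ and let the corresponding terms vanish.

*Step 2: a norm bound.* We claim that every finite matrix $A=(\varphi(x_j,\xi_i))$ with $n$ columns satisfies

$$N_p(A)\le C(\log n)^d.\tag{3.2}$$

By (b), followed by a small perturbation of the $x_j$, we may assume that (3.1) holds at all entries. The matrix $(\ell_{\xi_i,S}(x_j))$ is a sum of $d+1$ bounded matrices of rank at most one, so its norm is at most $C$.

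The value $\lambda(x_j)$ is a linear function of $\lambda$. By Proposition 2.2(iii), applied to $\mathcal B(\varphi)\cup\{1\}$, each matrix $(\mathbf 1\{\lambda_{\xi_i,k}(x_j)>0\})$ satisfies the hypothesis of Lemma 3.1. At most $d$ applications of that lemma to each term of (3.1) prove (3.2).

*Step 3: reduction to finitely many decisions.* Fix $\xi_1,\dots,\xi_n$. Their arrangements together have $O(n^d)$ faces. On each face, the vectors $(\varphi(x,\xi_i))_{i\le n}$ form a bounded set spanning a space of dimension at most $d+1$. Choose a basis among them whose determinant has at least half the supremal absolute value. By Cramer's rule, every vector of the set has coordinates of absolute value at most $2$ in this basis.

It therefore suffices to balance $O(n^d)$ rows and a row of ones. By (3.2), (2.1) and Proposition 2.2(i), the hypothesis of Lemma 2.3 holds with $\alpha=\frac12+\frac1{2r}$ and $\kappa=d+\frac12$. This proves the bound.

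If $\mathcal B(\varphi)$ is finite, then (3.1) and (b) bound the rank of all matrices $(\varphi(x_j,\xi_i))$. Finitely many sections therefore span all sections and all their integrals, and $e_n(\varphi)=0$ for large $n$. □

## 4 Lower bounds

The lower bounds need no nondegeneracy.

**Proposition 4.1.** *Let $\varphi$ be a polyhedral integrand. Put either $k=0$ and $\rho=\dim\mathcal J(\varphi)$, or $k=1$ and $\rho=\dim(\mathcal B(\varphi)\setminus\mathcal J(\varphi))$. If $\rho\ge1$, then*

$$e_n(\varphi)\ge c\,(n\log n)^{-\frac12-\frac{2k+1}{2\rho}}.$$

*Proof. Step 1: a normal form.* For each $\lambda$ in the family under consideration, choose a scenario, a ball and two affine functions as in the definition of a jump ($k=0$) or a break ($k=1$). The choice can be made semialgebraic, and it is then $C^1$ on a $\rho$-dimensional cell ([6], Chapters 6 and 7).

After shrinking, we obtain a fixed ball $U\subset X$ and $C^1$ families $\lambda_\tau,\xi_\tau,\ell^\pm_\tau$, for $\tau$ near $0\in\mathbb R^\rho$. The map $\tau\mapsto\lambda_\tau$ is an immersion, $U$ is centered on $H_0=\{\lambda_0=0\}$, and

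$$\varphi(\cdot,\xi_\tau)=\ell_\tau^\pm\quad\text{on }U\cap\{\pm\lambda_\tau>0\}.$$

For $k=0$, we may assume that $\ell_\tau^+-\ell_\tau^-$ has constant sign and is bounded away from zero on $U$. For $k=1$, this difference is a nonzero multiple of $\lambda_\tau$.

The derivatives $\partial_j\lambda$ at $\tau=0$ are linearly independent. Their gradients are orthogonal to $\nabla\lambda_0$, because $\|\nabla\lambda_\tau\|=1$. Hence no nontrivial combination of them is a multiple of $\lambda_0$, and they remain independent on $H_0\cap U$. Choose $x_1,\dots,x_\rho\in H_0\cap U$ with $\det(\partial_j\lambda(x_i))\ne0$, and put

$$x(z,t)=x_\rho+\sum_{i<\rho}z_i(x_i-x_\rho)+t\nabla\lambda_0,\qquad(z,t)\in\mathbb R^{\rho-1}\times\mathbb R.$$

Then

$$\lambda_\tau(x(z,t))=\langle\nabla\lambda_\tau,\nabla\lambda_0\rangle\,\big(t-u(\tau)^Tz-w(\tau)\big).$$

By the determinant condition, $\tau\mapsto(u,w)$ is a local diffeomorphism fixing $0$. From now on we use $\tau=(u,w)$ as the parameter and write $s=t-u^Tz-w$. For $s\ne0$,

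$$\varphi(x(z,t),\xi_\tau)=\ell_\tau^-(x(z,t))+\big(J_0(z,\tau)+J_1(\tau)s\big)\mathbf 1\{s>0\}.\tag{4.1}$$

Here $J_0$ is affine in $z$, and all coefficients are continuous in $\tau$. The function $J_k$ has constant sign and is bounded away from zero, and $J_0=0$ if $k=1$.

Fix $a>0$ and a closed cube $\Theta$ around $0$ such that these statements hold for $(z,t)\in Z'=[-2a,2a]^\rho$ and $\tau\in\Theta$, and such that $|u^Tz+w|\le a/2$ there. Let $Z=[-a,a]^\rho$.

*Step 2: isolating the break.* Fix a smooth function $\psi\ne0$ with support in $(-1,1)$. For $0<\delta\le a/2$ define

$$(\mathcal Dg)(z,t)=\int g(z,t-\delta\theta)\,\psi^{(\rho+2)}(\theta)\,d\theta.$$

The operators $\mathcal D:L^2(Z')\to L^2(Z)$ are bounded uniformly in $\delta$, and they annihilate functions affine in $t$. Applying $\mathcal D$ to (4.1) gives the kernel

$$G(z,t;\tau)=J_0(z,\tau)\,\psi^{(\rho+1)}(s/\delta)+\delta J_1(\tau)\,\psi^{(\rho)}(s/\delta).\tag{4.2}$$

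Let $\chi$ be $\psi^{(\rho)}$ or $\psi^{(\rho+1)}$, and consider the operator on $L^2(\mathbb R^\rho)$ with kernel $\chi(s/\delta)$. After Fourier transformation in $t$ and $w$, it acts at frequency $\nu$ by the kernel $\delta\hat\chi(\delta\nu)e^{-i\nu u^Tz}$. We have $|\hat\chi(\nu)|\le C\min\{1,|\nu|^\rho\}$. By Plancherel's theorem, the norm is therefore at most

$$\sup_{\nu\ne0}\ \delta\,|\hat\chi(\delta\nu)|\,(2\pi/|\nu|)^{(\rho-1)/2}\le C\delta^{(\rho+1)/2}.$$

The factor $J_0$ is a sum of $\rho$ products of a bounded function of $z$ and a bounded function of $\tau$. Consequently

$$\|G\|_{L^2(\Theta)\to L^2(Z)}\le C\delta^{k+(\rho+1)/2}.\tag{4.3}$$

*Step 3: a packing.* Divide $\Theta$ into $N=L^\rho$ equal cubes $\Theta_j$, with $L$ large. Put $\delta=A/L$, where $A$ is a constant fixed below. Let $P_j$ be the image of the uniform distribution on $\Theta_j$ under $\tau\mapsto\xi_\tau$. For $\beta\in\mathbb R^N$ define

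$$F_\beta(z,t)=\sum_j\beta_j\int\varphi(x(z,t),\xi)\,P_j(d\xi),\qquad\Gamma\beta=\mathcal DF_\beta.$$

The function $\sum_j\beta_j\mathbf 1_{\Theta_j}/|\Theta_j|$ has $L^2$-norm $CN^{1/2}\|\beta\|$. By (4.3), $\|\Gamma\|\le C\delta^{k+1/2}$.

Choose an interval $I\subset(-1,1)$ on which $\psi^{(\rho+1-k)}\ge c$. Take $A$ so large that, for fixed $(z,t)\in Z$, the ratio $s/\delta$ varies by at most $|I|/3$ over each $\Theta_j$. Consider the points of $Z$ at which this ratio, evaluated at the center of $\Theta_j$, lies in the middle third of $I$. They form a set of measure at least $c\delta$. For large $L$, the kernel (4.2) has constant sign and absolute value at least $c\delta^k$ on this set, for all $\tau\in\Theta_j$. Hence $\Gamma$ maps each coordinate vector to a function of norm at least $c\delta^{k+1/2}$.

The $N$ squared singular values of $\Gamma$ thus have sum at least $cN\delta^{2k+1}$, and each is at most $C\delta^{2k+1}$. It follows that $\|\Gamma\beta\|\ge c\delta^{k+1/2}\|\beta\|$ on a subspace $V$ of dimension at least $c_1N$, with a constant $c_1>0$.

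By volume comparison, the ball of radius $N^{-1/2}$ in $V$ contains $2^{\dim V}$ vectors $\beta$ at mutual distances at least $N^{-1/2}/2$. They satisfy $\sum_j|\beta_j|\le1$. The corresponding $F_\beta$ are uniformly bounded. In the normalized space $L^2(Z')$ their mutual distances are at least $4\varepsilon$, where

$$\varepsilon=cN^{-1/2}\delta^{k+1/2}=c'N^{-\frac12-\frac{2k+1}{2\rho}}.$$

Any two of them therefore differ by at least $3\varepsilon$ on a fraction at least $c\varepsilon^2$ of $Z'$. There are at most $4^N$ pairs. Random selection yields a set $S\subset Z'$ with $|S|\le CN\varepsilon^{-2}\le N^C$ on which every pair differs by at least $3\varepsilon$ somewhere.

*Step 4: counting approximants.* Suppose that $e_n(\varphi)<\varepsilon$. Splitting $\beta$ into its positive and negative parts, we can approximate each $F_\beta$ within $\varepsilon$ by a sum of $2n$ functions that are $K$-polyhedral. On $S$, these sums are uniformly bounded and $\varepsilon$-separated in the maximum norm.

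By Proposition 2.2(iii), hyperplanes induce at most $N^C$ sign vectors on $S$. Once the sign vectors of its $2nK$ hyperplanes are fixed, the restriction of such a sum to $S$ lies in a linear space of dimension at most $2n3^K(d+1)$. By volume comparison, each of these spaces contains at most $(C/\varepsilon)^{Cn}$ of our sums. Altogether,

$$2^{c_1N}\le N^{Cn}.$$

This is false if $N$ is the least $\rho$-th power above $C'n\log n$, with $C'$ large. For that $N$ we conclude that $e_n(\varphi)\ge\varepsilon$. □

## 5 Optimal rates

**Theorem 5.1.** *Let the model* (1.2) *satisfy* (A1)–(A3), *and let $r,r_0,r_1$ be given by* (2.2).

(i) *If $r\ge1$, then*

$$c\,(n\log n)^{-\frac12-\frac3{2r}}\le e_n(f)\le\bar e_n(f)\le Cn^{-\frac12-\frac1{2r}}(\log n)^{d+\frac12}.$$

(ii) *If $r_0\ge1$, then*

$$e_n(f)\ge c\,(n\log n)^{-\frac12-\frac1{2r_0}}.$$

*If in addition $r_0=r$ or $r_0=r_1$, then $e_n(f)$ and $\bar e_n(f)$ have order $n^{-\frac12-\frac1{2r_0}}$ up to logarithmic factors. The equality $r_0=r$ holds whenever $q'=0$.*

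(iii) *If $r_1\ge1$, then*

$$c\,(n\log n)^{-\frac12-\frac1{2r_1}}\le e_n(I_f)\le\bar e_n(I_f)\le Cn^{-\frac12-\frac1{2r_1}}(\log n)^{d+\frac32}.$$

(iv) *For all large $n$, we have $e_n(f)=0$ if $r=0$, and $e_n(I_f)=0$ if $r_1=0$.*

*The lower bounds require only* (A1).

*Proof.* Lemma 2.5 allows us to apply Propositions 3.4 and 4.1 to $f$ and $I_f$. For the lower bound in (i), take $k=0$ if $r_0=r$. Otherwise $\mathcal B(f)\setminus\mathcal J(f)$ has dimension $r$, and we take $k=1$.

For the case $r_0=r_1$ of (ii), the identity $f=M-\int_{-M}^MI_f\,dt$ gives $\bar e_n(f)\le2M\bar e_n(I_f)$. If $q'=0$, all pieces are constant, so every break is a jump. □

For fixed recourse, $r$ and $r_0$ are given by ranks. For a set $\mathcal T$ of technology matrices and $a\in\mathbb R^m$, put

$$\rho(a)=\dim\operatorname{span}\{T^Ta:T\in\mathcal T\}.$$

**Proposition 5.2.** *Let $q,q',W,W'$ be fixed, and let $(h,T)$ range over a bounded semialgebraic set $\mathcal H\times\mathcal T$. Assume that $\mathcal H$ is open, that $\mathcal T$ is open in its affine hull, and that $f$ is finite. Then* (A1)–(A3) *hold. Moreover, $r$ is the maximum of $\rho(a)$ over the normals $a$ of the break hyperplanes of $\Phi$ in the open set*

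$$O=\{h-Tx:h\in\mathcal H,\ T\in\mathcal T,\ x\in X\},$$

*and $r_0$ is the same maximum over its jump hyperplanes. An empty maximum is $0$.*

*Proof.* The assumptions were checked in Section 2. For $T^Ta\ne0$, the preimage of a hyperplane $\{a^Tb=a_0\}$ under $x\mapsto h-Tx$ is

$$\{x:(T^Ta)^Tx=a^Th-a_0\}.\tag{5.1}$$

As $(h,T)$ ranges over a nonempty relatively open set, the direction of the normal has $\rho(a)-1$ degrees of freedom and the offset has one. These preimages thus form a family of dimension $\rho(a)$.

Suppose that $\Phi$ breaks along $\{a^Tb=a_0\}$ at $b=h-Tx$, and that $\rho(a)\ge1$. By perturbing $T$ and adjusting $h$, we may assume $T^Ta\ne0$. For all nearby data, (5.1) is a break hyperplane of $f$, and a jump hyperplane if $\Phi$ jumps at $b$. Hence $r$ and $r_0$ are at least the stated maxima.

Conversely, let $f(\cdot,\xi)$ break along $H$ at $x$. Move $x$ within $H$ so that it lies on no other hyperplane of the form (5.1) coming from the arrangement of $\Phi$. Suppose that $H$ is not the preimage of a break hyperplane of $\Phi$. Then every break hyperplane of $\Phi$ through $h-Tx$ contains all of $h-T\mathbb R^d$.

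Choose $g\in\operatorname{int}\mathcal K$ parallel to no hyperplane of the arrangement. For each $x'$ near $x$ and all sufficiently small $\eta>0$, the point $h-Tx'+\eta g$ is regular. All these points lie in one open convex set that meets no break hyperplane. By (∗), $\Phi$ is given at them by a single affine function. As in Lemma 2.5, $\Phi(h-Tx'+\eta g)\to f(x',\xi)$ for $\eta\downarrow0$. So $f(\cdot,\xi)$ is affine near $x$, a contradiction.

The same argument with jump hyperplanes and the second part of (∗) makes $f(\cdot,\xi)$ Lipschitz near $x$. This proves the formula for $r_0$. □

**Remark 5.3.** In the setting of Proposition 5.2, consider pure integer recourse with constraints $Wy\ge h-Tx$. The normals $a$ are coordinate vectors. Let each entry of $T$ be either fixed or free to vary in an open interval. For the $j$-th coordinate vector, $\rho(a)$ is the number of random entries in row $j$, plus one if that row has a nonzero fixed entry. Thus the exponent is decided by a single row.

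With at most one random entry per row, $r\le2$ and $\bar e_n(f)\le Cn^{-3/4}(\log n)^{d+1/2}$. The exponent $3/4$ is exact if $\Phi$ jumps in a row that has both a random entry and a nonzero fixed entry.

**Remark 5.4.** The exponent in Theorem 3.3 is optimal for each integer $r\ge1$. Take $\Phi(b)=\max\{0,\lceil b\rceil\}$ and $b(x,\omega)=\omega^Tx$, with $x,\omega\in(0,2)^r$. Half-spaces in $\mathbb R^r$ cut $O(l^r)$ subsets out of $l$ points. The jump hyperplanes $\{\omega^Tx=1\}$ form a family of dimension $r$, so Proposition 4.1 applies.

**Remark 5.5.** The exponents in the lower bounds also apply to a fixed, typical distribution. Let $e_n(\varphi,P)$ be the infimum in (1.3), and let $\alpha$ exceed $\frac12+\frac{2k+1}{2\rho}$ in Proposition 4.1. The set of $P$ with $e_n(\varphi,P)\le Cn^{-\alpha}$ for all $n$ is closed in total variation. If it contained a ball around $P_0$, it would contain $(1-\eta)P_0+\eta P$ for a fixed $\eta>0$ and all $P$. Subtraction would give $e_{2n}(\varphi)\le2Cn^{-\alpha}/\eta$, which is false. By Baire's theorem, for a residual set of distributions no such rate $O(n^{-\alpha})$ is attainable.

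## 6 Concluding remarks

Under (A1)–(A3), the gain in the exponent over sampling lies between $1/(2r)$ and $3/(2r)$, where $r\ge1$ counts the degrees of freedom of one break hyperplane. For cost distributions, and for expectations under the conditions of Theorem 5.1(ii), the exponent is exact. In those cases equally weighted scenarios selected from an ordinary sample attain it, and arbitrary real weights can gain at most logarithmic factors.

Two limitations remain. First, we have not determined the exact exponent for the expectation when $r_0<\min\{r,r_1\}$, a case that includes continuous recourse. Second, the bounds are asymptotic for a fixed model. Their constants may be very large, and we make no claim about selecting the scenarios efficiently as the model grows.
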